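\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem*{cor}{Corollary}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\br}{\langle r\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Random matrices in the space of traces --\\ how many traces locate an eigenvalue?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joyner and Smilansky describe the spectrum of an $N\times N$ random matrix by its first $N$ traces $t_k=\sum_\nu\lambda_\nu^k$. We determine what survives when only the first $m$ are kept. With the spectrum normalised to $[-\sqrt{2N},\sqrt{2N}]$, there is a sharp threshold at $\lambda^2=2(N-m)$. For the three Gaussian ensembles and for real sub-Gaussian Wigner ensembles, including Bernoulli matrices, a truncated Hermite expansion of the characteristic polynomial recovers the eigenvalues beyond the threshold. Its error is exponentially small, with an explicit exponent. In the Gaussian case, and when the off-diagonal entries have finite Fisher information, no function of the $m$ traces improves this exponent by more than $N^{o(1)}$. For the Gaussian ensembles, and for such Wigner ensembles with identically distributed entries, we also show that only $o(N)$ of the eigenvalues inside the threshold can be located to a vanishing fraction of the mean spacing.
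\end{abstract}

\section{Introduction}\label{sec:intro}

Dyson's Brownian-motion model \cite{Dyson} produces the joint probability density function (JPDF) of the Gaussian ensembles,
\begin{equation}\label{JPDF}
P(\blambda)=C_\beta^{(N)}\prod_{\mu<\nu}|\lambda_\mu-\lambda_\nu|^\beta\exp\Big(-\frac\beta2\sum_\nu\lambda_\nu^2\Big),\qquad\beta=1,2,4,
\end{equation}
as the equilibrium of a diffusion of the eigenvalues. In 2015 Joyner and Smilansky \cite{JS} rebuilt the model in the variables $t_k=\sum_\nu\lambda_\nu^k$, $1\le k\le N$. We begin by recalling what this achieves and what it requires.

A trace is a polynomial in the matrix elements. Its drift and diffusion can therefore be computed without perturbation theory, even for a random walk on sign matrices. The spectrum is recovered at the end. Newton's identities turn $t_1,\dots,t_N$ into the coefficients of
\[
\Phi(X)=\prod_{\nu=1}^N(X-\lambda_\nu)=\sum_{k=0}^Nc_kX^{N-k},
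\]
and the eigenvalues are the zeros of $\Phi$. This last step uses all $N$ traces, whereas the estimates for Bernoulli matrices in \cite{JS} concern traces of fixed order. One is led to ask how far the number of traces can be reduced. Which eigenvalues are fixed by $t_1,\dots,t_m$, and how accurately?

In this article we show that the eigenvalue $\lambda$ is fixed when $m$ passes $N-\lambda^2/2$. More precisely, put
\begin{equation}\label{rate}
n=N-m-1,\qquad I_n(x)=\int_0^{|x|}\sqrt{(y^2-2n)_+}\,dy .
\end{equation}
For the Gaussian ensembles and real sub-Gaussian Wigner ensembles we construct a polynomial from the $m$ traces. With overwhelming probability it has a zero within $\exp(-I_n(\lambda)+N^\e)$ of every eigenvalue $\lambda$ for which $I_n(\lambda)\ge2N^\e$. We then prove two lower bounds, valid for arbitrary measurable functions of the exact values of the traces. Both hold for the Gaussian ensembles and for Wigner ensembles whose entries have finite Fisher information. For the second, the diagonal and off-diagonal entries of the Wigner matrix must also have the same law. The first bound says that the error cannot be brought below $\exp(-I_n(\lambda)-N^\e)$. The second says that most eigenvalues with $\lambda^2<2(N-m)$ remain uncertain on the scale of the mean spacing.

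The closest earlier work is that of Anari, Oveis Gharan, Saberi and Srivastava \cite{AOSS}. They study the largest zero of a polynomial with non-negative zeros, given its top $m$ coefficients. For $m>\log N$ they achieve a relative error $O(m^{-2}\log^2N)$ and show that this is nearly optimal in the worst case. For bounds on the whole distribution from $m$ moments see \cite{KV}, and for the geometry of the fibres of the power-sum map see \cite{MSW}. Exponential accuracy for outer eigenvalues is familiar from the Lanczos method, or equivalently Gaussian quadrature, which extracts $m/2$ nodes from $m$ moments. Kuijlaars \cite{Kuijlaars} characterised the eigenvalues that it finds. For the semicircle density his criterion gives the region $\lambda^2>2N-m$, so our construction reaches a given eigenvalue with half as many traces. Polynomial methods for the top eigenpair of a random matrix were recently analysed in \cite{Zhang}. We know of no earlier result which identifies the threshold or the optimal accuracy among all functions of the traces.

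Several of our tools are borrowed. The decay of weighted polynomials outside an interval determined by their degree is due to Mhaskar and Saff \cite{MS}. Fast decreasing polynomials were studied by Ivanov and Totik \cite{IT}. Conditioning on a minor and using the randomness of the remaining row is a standard device, see \cite{FR,ESY}. Our lower bounds combine these tools by moving that row in a direction which none of the $m$ traces can detect.

Section~\ref{sec:def} sets up the notation and states the results. The reconstruction is analysed in Section~\ref{sec:upper} and the lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:Bernoulli} treats Bernoulli matrices and Section~\ref{sec:disc} contains some comments. Two lemmas on Hermite functions are proved in the appendix.

\section{Definitions and useful relations}\label{sec:def}

We use the normalisation of \cite{JS}. The \emph{Gaussian ensembles} are the GOE, GUE and GSE, in which each real component of $M_{ij}$ has variance $(1+\delta_{ij})/(2\beta)$. Their JPDF is (\ref{JPDF}), with Kramers pairs counted once.

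By a \emph{Wigner ensemble} we mean real symmetric matrices with independent entries $M_{ij}$, $i\le j$, of the following kind. The off-diagonal entries share a sub-Gaussian law with mean $0$ and variance $1/2$. The diagonal entries share a sub-Gaussian law with mean $0$, and may vanish. Neither law depends on $N$. The ensemble is \emph{smooth} if the off-diagonal law has an absolutely continuous density $p$ with finite Fisher information $J=\int p'^2/p$.

The eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_N$. Throughout, $1\le m\le N-1$, $n=N-m-1$ and $\bt^{(m)}=(t_1,\dots,t_m)$. Constants $c,C>0$ may depend on the ensemble and on fixed parameters, but not on $N$ or $m$. An event holds \emph{with overwhelming probability} if, for each $D$, its probability exceeds $1-N^{-D}$ for $N\ge N_0$. Here $N_0$ depends only on $D$, the ensemble and the fixed exponent $\e$.

By Newton's identities, $\bt^{(m)}$ and $(c_1,\dots,c_m)$ determine each other. So the first $m$ traces specify $\Phi$ up to the addition of a polynomial of degree at most $n$. Let $h_d$ be the orthonormal Hermite polynomials for the weight $e^{-x^2}$, and let $\psi_d(x)=h_d(x)e^{-x^2/2}$. Recall that $|\psi_d|\le1$ on $\R$ \cite{Indritz}. We expand $\Phi$ and drop the unknown terms:
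\begin{equation}\label{trunc}
\Phi=\sum_{d=0}^Na_dh_d,\qquad\Phi_m=\sum_{d=n+1}^Na_dh_d .
\end{equation}
The polynomial $\Phi_m$ is computed from $\bt^{(m)}$ by solving two triangular systems.

Next let $\rho_d(y)=\pi^{-1}\sqrt{(2d-y^2)_+}$ be the semicircle density of mass $d$, and define
\[
\ell_d=\frac d2\log\frac d{2e},\qquad W_d(z)=\int\log|z-y|\,\rho_d(y)\,dy-\ell_d ,
\]
with $\ell_0=0$ and $W_0=0$. The Stieltjes transform $\int(z-y)^{-1}\rho_d(y)\,dy=z-\sqrt{z^2-2d}$ has modulus at most $\sqrt{2d}$, and $W_d(0)=0$. Hence
\begin{equation}\label{W}
W_d(x)=\frac{x^2}2-I_d(x)\quad(x\in\R),\qquad|W_d(z)-W_d(z')|\le\sqrt{2d}\,|z-z'|\quad(z,z'\in\C).
\end{equation}

We can now state the results. The first is the reconstruction.

\begin{thm}\label{thm:upper}
Consider a Gaussian or Wigner ensemble and fix $\e>0$. With overwhelming probability the following holds for all $m$ and all $k$ such that $\lambda_k>0$ and $I_n(\lambda_k)\ge2N^\e$. The polynomial $\Phi_m$ has at least $k$ real zeros, and the $k$-th largest, $\hat\lambda_k$, satisfies
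\[
|\hat\lambda_k-\lambda_k|\le\exp\big(-I_n(\lambda_k)+N^\e\big).
\]
The same holds for the negative eigenvalues, counted from the lower end.
\end{thm}

The second shows that the exponent is optimal.

\begin{thm}\label{thm:lower}
Consider a Gaussian or smooth Wigner ensemble and fix $\e>0$. For every $m$ and every measurable $f:\R^m\to\R$, with overwhelming probability,
\[
|f(\bt^{(m)})-\lambda_k|\ge\exp\big(-I_n(\lambda_k)-N^\e\big)\qquad\text{for all }k .
\]
\end{thm}

Where $I_n$ vanishes, the third result raises this bound to the order $N^{-1/2}$ of the mean spacing, for most eigenvalues. A \emph{list} is a family of $N$ measurable real functions $f_1,\dots,f_N$ of $\bt^{(m)}$. It \emph{$\delta$-locates} the eigenvalue $\lambda$ if $|f_k-\lambda|\le\delta N^{-1/2}$ for some $k$. The list is not required to say which eigenvalue is which.

\begin{thm}\label{thm:spacing}
Consider a Gaussian ensemble, or a smooth Wigner ensemble whose diagonal and off-diagonal entries have the same law. For all $\kappa,\e\in(0,1)$ there are $\delta>0$ and $N_0$ with the following property. For $N\ge N_0$, every $m$ and every list,
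\[
\E\,\#\big\{\nu:\ \lambda_\nu^2\le2(N-m-\kappa N)\ \text{ and }\ \lambda_\nu\text{ is $\delta$-located}\big\}\le\e N .
\]
\end{thm}

\begin{cor}
Consider an ensemble as in Theorem~\ref{thm:spacing}. Let $m/N\to\alpha\in(0,1)$, and let $\delta_N\to0$ with $\log(1/\delta_N)=o(N)$. The supremum over all lists of the expected fraction of $\delta_N$-located eigenvalues converges to
\begin{equation}\label{fraction}
\frac2\pi\Big(\arcsin\sqrt\alpha-\sqrt{\alpha(1-\alpha)}\Big).
\end{equation}
\end{cor}

\begin{proof}
By the semicircle law, (\ref{fraction}) is the limiting fraction of eigenvalues with $\lambda^2>2(1-\alpha)N$. If $\lambda^2\ge2(n+\kappa N)$ then $I_n(\lambda)\ge c_\kappa N$, so by Theorem~\ref{thm:upper} the real zeros of $\Phi_m$ locate all such eigenvalues. Theorem~\ref{thm:spacing} gives the opposite bound. Now let $\kappa,\e\to0$.
\end{proof}

\section{Reconstruction of the outer eigenvalues}\label{sec:upper}

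\subsection{Example: one missing trace}

The mechanism is easiest to see, informally, for $m=N-1$. Then only the constant term of $\Phi$ is unknown. Changing it by $s$ moves $\lambda_k$ by $-s/\Phi'(\lambda_k)$, to first order. Now $|\Phi'(\lambda_k)|$ grows roughly like $e^{\lambda_k^2/2}$ across the spectrum. The zeros near the origin must stay real, and this limits $s$. The other zeros can therefore move only by about $e^{-\lambda_k^2/2}=e^{-I_0(\lambda_k)}$. To turn this into a proof we need two-sided bounds on $\Phi$.

\subsection{The size of the characteristic polynomial}

We use three known estimates. The first two hold for all Gaussian and Wigner ensembles. The third is needed only for Theorem~\ref{thm:spacing}.

\begin{itemize}
\item[(A)] For each $\e>0$, with overwhelming probability,
\[
\max_\nu|\lambda_\nu|\le\sqrt{2N}+N^{-1/6+\e},\qquad\sup_y\Big|\#\{\nu:\lambda_\nu\le y\}-\int_{-\infty}^y\rho_N\Big|\le N^\e .
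\]
\item[(B)] For each $A>0$ and all $\delta\ge N^{-A}$, the expected number of gaps $\lambda_k-\lambda_{k+1}\le\delta N^{-1/2}$ is at most $C_AN\delta$.
\item[(C)] For the ensembles of Theorem~\ref{thm:spacing} there is $A_0\ge1$ such that, for large $N$,
\[
\E\Big|\frac{\Phi'(z)}{\Phi(z)}-\big(z-\sqrt{z^2-2N}\big)\Big|^4\le\frac C{(\im z)^4},\qquad|\re z|\le\sqrt{2N},\quad A_0N^{-1/2}\le\im z\le1 .
\]
\end{itemize}

For Wigner ensembles (A) is in \cite[Section 7]{EKYY}. The normalisation there differs from ours by a factor $1+O(1/N)$ after scaling, which does not affect the bounds. For the Gaussian ensembles (A) follows from \cite[Corollaries 1.5 and 1.6]{BMP}. Estimate (C) is a rescaled form of \cite[Theorem 1.1]{BMP} and \cite[Theorem 1.1]{GNT}. For real matrices (B) is \cite[Corollary 2.2]{NTV}.

For $\beta=2,4$ one obtains (B) from Dyson's force $F_\mu=\sum_{\nu\ne\mu}(\lambda_\mu-\lambda_\nu)^{-1}-\lambda_\mu$. Put $\Sigma=\sum_{\mu\ne\nu}(\lambda_\mu-\lambda_\nu)^{-2}$, which is integrable for these $\beta$. The relation $\sum_\mu\int\partial_\mu^2P=0$ reads $\beta\,\E\sum F_\mu^2=N+\E\Sigma$. Expanding the square gives $\sum F_\mu^2=\Sigma-N(N-1)+t_2$. Hence $\E\Sigma\le2N^2$, and the expected number of gaps in (B) is at most $\min(N,2N\delta^2)$.

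\begin{lem}\label{lem:size}
Consider a Gaussian or Wigner ensemble, fix $\e>0$ and put $K=\exp(N^\e)$. With overwhelming probability,
\begin{equation}\label{basic}
|\lambda_\nu|\le2\sqrt N,\qquad e^{I_N(\lambda_\nu)}\le K,\qquad|\lambda_\mu-\lambda_\nu|\ge K^{-1}\qquad(\mu\ne\nu),
\end{equation}
and for all $z\in\C$
\begin{equation}\label{size}
K^{-1}\min\big(1,\dist(z,\blambda)\big)\le|\Phi(z)|\,e^{-\ell_N-W_N(z)}\le K .
\end{equation}
\end{lem}

\begin{proof}
We may assume $\e<1$. Fix $D$ and let $\sigma=N^{-D-3}$. Outside an event of probability $N^{-D}$, all gaps exceed $2\sigma$ by (B), and (A) holds with exponent $\e/2$. This gives (\ref{basic}), because $I_N(x)\le\sqrt{2|x|}\,(|x|-\sqrt{2N})_+^{3/2}$.

Let $\varphi(y)=\log\max(|z-y|,\sigma)$. Its total variation on $|y|\le2\sqrt N$ is $O(\log N)$, uniformly in $z$. Integration by parts and (A) give
\[
\sum_\nu\varphi(\lambda_\nu)=\int\varphi\rho_N+O(N^{\e/2}\log N)=\ell_N+W_N(z)+O(N^{\e/2}\log N).
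\]
In the second step we removed the cut-off, which changes the integral by at most $2\sigma\sup\rho_N\le1$. At most one eigenvalue lies within $\sigma$ of $z$. Therefore $\sum_\nu\varphi(\lambda_\nu)-\log|\Phi(z)|$ lies between $0$ and $-\log\min(1,\dist(z,\blambda))$, and (\ref{size}) follows.
\end{proof}

The unknown part of $\Phi$ is controlled by the following bounds. They are classical in substance, and a short proof is given in the appendix.

\begin{lem}\label{lem:Hermite}
(i) If $d\le n$ then $|h_d(z)|\le e^{W_n(z)}$ for all $z\in\C$.

(ii) For each real $x$ there is $d\le n$ with $|h_d(x)|\ge c\,(n+1)^{-1/4}e^{W_n(x)}$.
\end{lem}

\subsection{Proof of Theorem \ref{thm:upper}}

We work on the event of Lemma~\ref{lem:size} with $K=\exp(N^{\e/2})$, and take $N$ large. By (\ref{W}) and (\ref{size}),
\[
|a_d|=\Big|\int\Phi(x)e^{-x^2/2}\psi_d(x)\,dx\Big|\le Ke^{\ell_N}\int e^{-I_N(x)}dx\le CK\sqrt N\,e^{\ell_N}.
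\]
Lemma~\ref{lem:Hermite}(i) then gives $|\Phi(z)-\Phi_m(z)|\le K^2e^{\ell_N+W_n(z)}$. Put $\tilde I=I_n-I_N$. This function is non-decreasing on $[0,\infty)$ and is $\sqrt{2N}$-Lipschitz. For $z=x+\ii y$ with $|y|\le N^{-1/2}$, the lower bound in (\ref{size}) yields
\begin{equation}\label{ratio}
\frac{|\Phi(z)-\Phi_m(z)|}{|\Phi(z)|}\le\frac{K^4e^{-\tilde I(x)}}{\min(1,\dist(z,\blambda))}.
\end{equation}

Let $k$ be as in the theorem and let $r=\exp(-I_n(\lambda_k)+N^\e)$. Then $r\le\exp(-N^\e)$, which is less than $N^{-1/2}$ and less than a third of the smallest gap. Also $\lambda_k\ge2$, since $I_n(x)\le x^2/2$. On the half-strip $x\ge\lambda_k-r$, $|y|\le r$ we have
\[
\tilde I(x)\ge\tilde I(\lambda_k)-2\ge I_n(\lambda_k)-\log K-2 .
\]
At the points of this half-strip with $\dist(z,\blambda)\ge r$, the ratio (\ref{ratio}) is thus at most $e^2K^5\exp(-N^\e)<1$.

By Rouch\'e's theorem each disc $|z-\lambda_j|<r$, $j\le k$, contains exactly one zero of $\Phi_m$. That zero is real, because $\Phi_m$ has real coefficients. The same inequality excludes any other zero in $[\lambda_k-r,\infty)$. So the $k$-th largest real zero lies in the disc around $\lambda_k$. Replacing $M$ by $-M$ gives the statement for negative eigenvalues. \qed

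\section{Lower bounds}\label{sec:lower}

\subsection{Moving one row}

Let $M'$ be the minor obtained by deleting the first row and column of $M$. It belongs to the same ensemble in dimension $N-1$. Denote its eigenvalues by $\mu_j$ and its orthonormal eigenvectors by $u_j$, and put $\Psi(X)=\prod_j(X-\mu_j)$. Let $b$ be the first column of $M$ without its top entry. Schur's formula gives
\begin{equation}\label{Schur}
\Phi(X)=\Psi(X)\Big(X-M_{11}-\sum_{j=1}^{N-1}\frac{w_j}{X-\mu_j}\Big),\qquad w_j=|u_j^\dagger b|^2 .
\end{equation}
This includes $\beta=4$, since diagonalising $M'$ and adjusting the phases of the $u_j$ makes $M$ real. Once $M'$ and $M_{11}$ are given, $\Phi$ is an affine function of $w=(w_j)$. We first check that a small translation barely changes the law of $w$.

\begin{lem}\label{lem:shift}
Consider a smooth Wigner ensemble, or a Gaussian ensemble with $J=2\beta$. Conditionally on $M'$ and $M_{11}$, for every $v\in\R^{N-1}$ and every Borel set $\mathcal S$,
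\[
|\Prob(w\in\mathcal S)-\Prob(w+v\in\mathcal S)|\le\sqrt J\sum_j|v_j|^{1/2}.
\]
\end{lem}

\begin{proof}
By the triangle inequality it suffices to shift a single coordinate $w_j$, by an amount $s$. In the Wigner case let $\tilde p$ be the joint density of the variables $y_l=u_l^{\intercal}b$. The scores $(p'/p)(b_i)$ are independent, with mean $0$ and variance $J$. Hence
\[
\int|\partial_j\tilde p|=\E\Big|\sum_iu_j(i)\frac{p'(b_i)}{p(b_i)}\Big|\le\sqrt J .
\]
Freeze $y_l$ for $l\ne j$ and regard $\tilde p$ as a function of $y_j$ alone. In the variable $w_j=y_j^2>0$ the density becomes
\[
\frac{\tilde p(\sqrt{w_j})+\tilde p(-\sqrt{w_j})}{2\sqrt{w_j}}=\int_0^\infty\big(\tilde p'(-y)-\tilde p'(y)\big)\chi_y(w_j)\,dy,\qquad\chi_y(w)=\frac{\mathbf 1\{0<w<y^2\}}{2\sqrt w}.
\]
The function $\chi_y$ vanishes on the negative half-line and is non-increasing on the positive one. Its $L^1$ distance from its translate by $s$ is therefore $2\int_0^{|s|}\chi_y\le2|s|^{1/2}$. Integrating over $y$ and the frozen variables, we see that the joint density changes by at most $2\sqrt{J|s|}$ in $L^1$. This is the claim.

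In the Gaussian case the $w_j$ are independent, and each is a sum of $\beta$ squares of independent centred normal variables of variance $1/(2\beta)$. Apply the same argument to one of the squares.
\end{proof}

Both lower bounds come from the next statement. It says that no function of the traces can make $\Phi$ much smaller than a perturbation which the traces do not see.

\begin{prop}\label{prop:key}
Consider a Gaussian or smooth Wigner ensemble, and condition on a minor $M'$ with simple spectrum. Let $q$ be a real polynomial of degree at most $n$, which may depend on $M'$, and put
\[
Y(q)=\sum_j\Big|\frac{q(\mu_j)}{\Psi'(\mu_j)}\Big|^{1/2}.
\]
Then for every measurable real function $f=f(\bt^{(m)})$,
\[
\Prob\big(|\Phi(f)|<\tfrac12|q(f)|\ \big|\ M'\big)\le C\,Y(q)^{2/3}.
\]
\end{prop}

\begin{proof}
We may assume $0<Y(q)\le1$. Condition also on $M_{11}$. For arbitrary $w\in\R^{N-1}$ let $\Phi_w$ be the right side of (\ref{Schur}). Through Newton's identities, $f$ is a function of the coefficients $c_1,\dots,c_m$ of $\Phi_w$, and hence of $w$.

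Take $v_j=q(\mu_j)/\Psi'(\mu_j)$. Since $\deg q\le N-2$, partial fractions give $q/\Psi=\sum_jv_j/(X-\mu_j)$. Thus
\[
\Phi_{w+sv}=\Phi_w-sq .
\]
Since $\deg q<N-m$, this translation changes none of $c_1,\dots,c_m$, and so it does not change $f$.

Let $\mathcal S=\{w:|\Phi_w(f)|<\frac12|q(f)|\}$. If $w$ and $w+lv$ both lie in $\mathcal S$, then $|l|\,|q(f)|<|q(f)|$. For an integer $l$ this forces $l=0$. The sets $\mathcal S-lv$, $l\in\mathbb Z$, are therefore disjoint. By Lemma~\ref{lem:shift}, for every integer $L\ge1$,
\[
1\ge\sum_{l=0}^{L-1}\Prob(w+lv\in\mathcal S)\ge L\big(\Prob(w\in\mathcal S)-\sqrt{JL}\;Y(q)\big).
\]
Choose $L=\lceil Y(q)^{-2/3}\rceil$.
\end{proof}

\subsection{The exponent: proof of Theorem \ref{thm:lower}}

Apply Lemma~\ref{lem:size} to both $M$ and $M'$, with $K=\exp(N^{\e/2})$. Letting $z\to\mu_j$ in (\ref{size}) and using (\ref{basic}), we get
\begin{equation}\label{deriv}
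|\Psi'(\mu_j)|\ge K^{-2}\exp\big(\ell_{N-1}+\mu_j^2/2\big).
\end{equation}
Take $q_d=K^{-3}e^{\ell_{N-1}}h_d$ for $0\le d\le n$. Since $|\psi_d|\le1$, we have $Y(q_d)\le NK^{-1/2}$. Write $f=f(\bt^{(m)})$. Proposition~\ref{prop:key}, a union bound over $d$, and Lemma~\ref{lem:Hermite}(ii) show that with overwhelming probability
\begin{equation}\label{notsmall}
|\Phi(f)|\ge\tfrac12\max_{d\le n}|q_d(f)|\ge cN^{-1/4}K^{-3}e^{\ell_{N-1}+W_n(f)} .
\end{equation}

If $|f-\lambda_k|>N^{-1/2}$ there is nothing to prove. Otherwise apply the maximum principle to $\Phi(z)/(z-\lambda_k)$ on the disc $|z-\lambda_k|\le N^{-1/2}$. By (\ref{size}) and (\ref{W}),
\begin{equation}\label{maxp}
|\Phi(f)|\le CK\sqrt N\,|f-\lambda_k|\,e^{\ell_N+W_N(\lambda_k)} .
\end{equation}
Moreover $W_n(f)-W_N(\lambda_k)\ge-I_n(\lambda_k)-\sqrt2$ and $e^{\ell_N-\ell_{N-1}}\le\sqrt N$. Comparing (\ref{notsmall}) with (\ref{maxp}) gives
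\[
|f-\lambda_k|\ge cN^{-5/4}K^{-4}e^{-I_n(\lambda_k)},
\]
which implies the theorem for large $N$. \qed

\subsection{The mean spacing: proof of Theorem \ref{thm:spacing}}

We can no longer afford the factor $K$. We therefore use a perturbation concentrated within a few spacings of one point, so that only local ratios of $\Psi$ matter. The appendix contains the following construction.

\begin{lem}\label{lem:peak}
For $\kappa\in(0,1)$ there are constants $c_1\in(0,1]$ and $c,C>0$ such that the following holds for large $N$. If $x_0^2\le2(N-m-\kappa N)$, there is a real polynomial $V$ of degree at most $n$ for which $g(x)=V(x)e^{-x^2/2}$ satisfies
\begin{align*}
g(x)&\ge\tfrac12&&\text{for }|x-x_0|\le c_1N^{-1/2},\\
|g(x)|&\le C\exp\big(-c\,(\sqrt N\,|x-x_0|)^{1/2}\big)&&\text{for }|x|\le2\sqrt N .
\end{align*}
\end{lem}

Let $\Omega=\{x:x^2\le2(N-m-\kappa N)\}$, which we may assume non-empty. Take $c_1$ from Lemma~\ref{lem:peak} with $\kappa/2$ in place of $\kappa$, and put
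\[
\omega=c_1N^{-1/2},\qquad\eta=2A_0N^{-1/2},\qquad x_i=i\omega,\qquad z_i=x_i+\ii\eta\qquad(i\in\mathbb Z).
\]
We call $[x_i,x_{i+1})$ the cell $i$. Let $\mathcal I$ be the set of cells within distance $\omega$ of $\Omega$, so that $|\mathcal I|\le CN$. For $i\in\mathcal I$ and large $N$, Lemma~\ref{lem:peak} provides $V_i$ and $g_i$ peaked at $x_i$.

Write $T_\Psi=\Psi'/\Psi$, and note that
\begin{equation}\label{Ward}
\sum_j\frac{\eta^2}{|z-\mu_j|^2}\le\eta|T_\Psi(z)|\qquad(\im z=\eta).
\end{equation}
If $x$ is in cell $l$ and $z=x+\ii\eta$, then $|z-z_l|\le\eta$ and $|z_l-\mu_j|\le2|z-\mu_j|$. So (\ref{Ward}) gives $|T_\Psi(z)-T_\Psi(z_l)|\le2|T_\Psi(z_l)|$. It follows that
\begin{equation}\label{cell}
|T_\Psi(z)|\le3|T_\Psi(z_l)|,\quad\ \Big|\log\Big|\frac{\Psi(z)}{\Psi(z_l)}\Big|\Big|\le3\eta|T_\Psi(z_l)|,\quad\ \#\{\mu_j\text{ in cell }l\}\le2\eta|T_\Psi(z_l)| .
\end{equation}
The same bounds hold for $\Phi$, its zeros and $T_\Phi=\Phi'/\Phi$.

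\medskip\noindent\emph{Step 1: most cells are regular.}
Let $R$ be a large fixed integer. Constants that depend on $R$ are written $C_R$. Put $\br=1+|r|$ and $\Lambda(z)=\log|\Psi(z)|-W_{N-1}(z)$. Let $\Delta_j$ be the distance from $\mu_j$ to the other eigenvalues of $M'$. Call $i\in\mathcal I$ \emph{regular} if, for all integers $|r|\le N^{1/4}$,
\begin{itemize}
\item[(R1)] $\eta|T_\Psi(z_{i+r})|+|\Lambda(z_{i+r})-\Lambda(z_i)|\le R\br^{1/3}$;
\item[(R2)] $\Delta_j\ge\eta/(R\br^2)$ for every $\mu_j$ in cell $i+r$;
\item[(R3)] $\eta|T_\Phi(z_i)|\le R$ and $\eta|\Phi(z_i)/\Psi(z_i)|\le R$.
\end{itemize}
The first two conditions involve only $M'$. We claim that the expected number of irregular cells in $\mathcal I$ is at most $CN/R$.

For large $N$ all the points $z_{i+r}$ lie in the range of (C), for both $M$ and $M'$. Hence $\eta T_\Psi(z_{i+r})$ and $\eta T_\Phi(z_{i+r})$ are bounded in $L^4$. Estimate (C) also says that $\|\nabla\Lambda(z)\|_{L^4}\le C/\im z$. Join $z_i$ to $z_{i+r}$ by a path which rises to height $\eta\br$, runs horizontally, and descends. Integrating along it gives
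\[
\|\Lambda(z_{i+r})-\Lambda(z_i)\|_{L^4}\le C\log(2\br).
\]
So (R1) fails with probability at most $CR^{-4}\sum_r\br^{-4/3}\log^4(2\br)\le C/R$.

A pair $(j,r)$ determines $i$. By (B) with $A=1$, the expected number of cells violating (R2) is therefore at most $\sum_rCN/(R\br^2)\le CN/R$.

For (R3) we use (\ref{Schur}). Given $M'$, the sum $\sum_jw_j/(z_i-\mu_j)$ is a quadratic form in the independent real components of $b$, which have bounded fourth moments. It has mean $T_\Psi(z_i)/2$ and variance at most $C\sum_j|z_i-\mu_j|^{-2}\le C|T_\Psi(z_i)|/\eta$. Since $\eta|z_i|\le C$, we get $\E|\eta\Phi(z_i)/\Psi(z_i)|^2\le C$. So (R3) fails with probability at most $C/R$, and the claim follows.

\medskip\noindent\emph{Step 2: the perturbation attached to a cell.}
Let $\mathcal E$ be the event of Lemma~\ref{lem:size} for $M'$, with $K=\exp(N^{1/10})$. Define
\[
q_i=\eta^{-1}|\Psi(z_i)|\,e^{-x_i^2/2}\,V_i .
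\]
We claim that $\mathcal E$, (R1) and (R2) imply $Y(q_i)\le C_R$. If $\mu_j$ lies in cell $i+r$, Lemma~\ref{lem:peak} gives
\begin{equation}\label{vj}
\Big|\frac{q_i(\mu_j)}{\Psi'(\mu_j)}\Big|\le Ce^{-c\br^{1/2}}Q_j,\qquad Q_j=\frac{|\Psi(z_i)|\,e^{-x_i^2/2}}{\eta\,|\Psi'(\mu_j)|\,e^{-\mu_j^2/2}} .
\end{equation}
By (\ref{size}) and (\ref{deriv}) we always have $Q_j\le C\sqrt NK^3$. The terms with $|r|>N^{1/4}$ carry the factor $\exp(-cN^{1/8})$, so together they contribute $o(1)$ to $Y(q_i)$.

Now let $|r|\le N^{1/4}$. We have $\eta|\Psi'(\mu_j)|=|\Psi(\mu_j+\ii\eta)|\,e^{-\Gamma_j}$, where
\[
\Gamma_j=\frac12\sum_{l\ne j}\log\Big(1+\frac{\eta^2}{(\mu_j-\mu_l)^2}\Big)\le\Big(1+\log\Big(1+\frac{\eta^2}{\Delta_j^2}\Big)\Big)\,\eta\,|T_\Psi(\mu_j+\ii\eta)| .
\]
The inequality follows from $\log(1+u)\le(1+\log(1+u))\,u/(1+u)$ and (\ref{Ward}). By (\ref{W}), $W_{N-1}(z_i)=x_i^2/2+O(1)$ and $W_{N-1}(z_{i+r})=\mu_j^2/2+O(1)$. Using (\ref{cell}), (R1) and (R2), we obtain
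\[
\log Q_j\le\Lambda(z_i)-\Lambda(z_{i+r})+3\eta|T_\Psi(z_{i+r})|+\Gamma_j+C\le C_R\br^{1/3}\log(2\br).
\]
Cell $i+r$ contains at most $2R\br^{1/3}$ of the $\mu_j$. The factor $e^{-c\br^{1/2}}$ in (\ref{vj}) therefore makes the sum of square roots converge, and the claim follows.

\medskip\noindent\emph{Step 3: one guess in one cell.}
Let $f$ be a measurable function of $\bt^{(m)}$ with values in cell $i$. Suppose that $i$ is regular and $\dist(f,\blambda)\le\delta N^{-1/2}$. Comparing the linear factors of $\Phi$ one at a time, and then using (\ref{cell}) and (R3), we find
\[
|\Phi(f)|\le\delta\,|\Phi(f+\ii\eta)|\le\delta e^{3R}|\Phi(z_i)|\le\delta Re^{3R}\eta^{-1}|\Psi(z_i)| .
\]
On the other hand $g_i(f)\ge1/2$ and $|f^2-x_i^2|\le C$, so $|q_i(f)|\ge c\,\eta^{-1}|\Psi(z_i)|$. Thus $|\Phi(f)|<\frac12|q(f)|$ for $q=C_R\delta\,q_i$. This polynomial depends only on $M'$. By Step 2, $Y(q)\le C_R\delta^{1/2}$ whenever $\mathcal E$, (R1) and (R2) hold. Proposition~\ref{prop:key} gives
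\begin{equation}\label{oneguess}
\Prob\big(\mathcal E,\ i\text{ regular},\ \dist(f,\blambda)\le\delta N^{-1/2}\big)\le C_R\,\delta^{1/3}.
\end{equation}

\medskip\noindent\emph{Step 4: counting.}
Take a list and let $\delta\le c_1$. Say that a cell is \emph{hit} if it contains some $f_k$ within $\delta N^{-1/2}$ of the spectrum. At most $N/R$ cells contain more than $R$ members of the list. For the other cells, apply (\ref{oneguess}) for each $s\le R$ to the $s$-th smallest member of the list in cell $i$, defined to be $x_i$ if there is none. With Step 1 this gives
\[
\sum_{i\in\mathcal I}\Prob(i\text{ is hit})\le N\big(C/R+C_R\delta^{1/3}+o(1)\big).
\]
Every $\delta$-located eigenvalue in $\Omega$ lies in a hit cell of $\mathcal I$ or in a neighbour of one. By (\ref{cell}) and (C), the number of eigenvalues in a cell of $\mathcal I$ and its two neighbours has bounded second moment. By the Cauchy--Schwarz inequality, the expectation in the theorem is at most
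\[
CN\big(1/R+C_R\delta^{1/3}+o(1)\big)^{1/2}.
\]
All these bounds are uniform in $m$ and in the list. Choose $R$ large, then $\delta$ small, then $N_0$ large. \qed

\section{Application to Bernoulli ensembles}\label{sec:Bernoulli}

The ensemble $\mathfrak B_N$ of \cite{JS} consists of the symmetric matrices with zero diagonal and independent off-diagonal entries $\pm1/\sqrt2$. It is a Wigner ensemble, so Theorem~\ref{thm:upper} applies to it. Suppose we run Dyson's matrix motion from $B\in\mathfrak B_N$ for a fixed time $s>0$. The result is $e^{-s}B+\sqrt{1-e^{-2s}}\,G$, with $G$ an independent GOE matrix. This ensemble is smooth, so Theorems~\ref{thm:upper} and~\ref{thm:lower} both apply.

We do not prove Theorem~\ref{thm:lower} at $s=0$. There the traces take finitely many values, and an estimator could exploit their arithmetic. What does remain true is that the exponent is optimal for any guarantee based only on the reality of the spectrum. In the language of \cite{JS}, the next statement bounds from below the width of a section of the trace domain $\mathcal T$.

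\begin{prop}\label{prop:width}
Consider a Gaussian or Wigner ensemble, for instance $\mathfrak B_N$, and fix $\e>0$. With overwhelming probability, for all $m$ and $k$ there are real numbers $\tilde\lambda_1>\dots>\tilde\lambda_N$ with the same first $m$ power sums as $\blambda$ and with
\[
|\tilde\lambda_k-\lambda_k|\ge\exp\big(-I_n(\lambda_k)-N^\e\big).
\]
\end{prop}

\begin{proof}
Use Lemma~\ref{lem:size} with $K=\exp(N^{\e/2})$. Choose $d$ by Lemma~\ref{lem:Hermite}(ii) at $x=\lambda_k$, and put $q=K^{-3}e^{\ell_N}h_d$. In the strip $|\im z|\le N^{-1/2}$ we have $|q(z)|\le CK^{-3}e^{\ell_N+W_N(z)}$. By (\ref{size}), $|q|<|\Phi|$ on each circle $|z-\lambda_j|=1/(3K)$. So $\Phi+q$ has exactly one zero $\tilde\lambda_j$ inside each circle, and it is real. The first $m$ power sums are unchanged, because $\deg q\le n$. The argument for (\ref{maxp}), applied to $\Phi+q$ and its zero $\tilde\lambda_k$, gives
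\[
|q(\lambda_k)|\le CK\sqrt N\,|\lambda_k-\tilde\lambda_k|\,e^{\ell_N+W_N(\lambda_k)} .
\]
By the choice of $d$, it follows that $|\lambda_k-\tilde\lambda_k|\ge cN^{-3/4}K^{-4}e^{-I_n(\lambda_k)}$.
\end{proof}

\section{Discussion}\label{sec:disc}

For the ensembles of Theorem~\ref{thm:spacing}, the traces fix the spectrum from the edges inwards. By (\ref{fraction}), half of the traces locate a fraction $1/2-1/\pi\approx0.18$ of the eigenvalues. To locate all but $o(N)$ of them within $o(N^{-1/2})$ one needs $N-o(N)$ traces. In this sense the number of variables in \cite{JS} cannot be reduced by any constant factor.

Far fewer traces suffice at the edge. Consider a Gaussian or smooth Wigner ensemble and let $N^{1/3+\e}\le m=o(N)$. Then (A) and Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the optimal error for $\lambda_1$ is
\[
\exp\big(-(\tfrac23+o(1))\,m^{3/2}N^{-1/2}\big).
\]

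The threshold has a simple semiclassical description. Write $\lambda=\sqrt{2N}\cos\theta$, so that $\bt^{(m)}$ is equivalent to the sums $\sum_\nu\cos k\theta_\nu$, $k\le m$. The mean density in $\theta$ is $(2N/\pi)\sin^2\theta$, and the local Heisenberg time is $4N\sin^2\theta$. Our threshold $m=N\sin^2\theta$ is one quarter of that time.

The truncation (\ref{trunc}) is also natural for Dyson's motion. As in the approach of Bakry and Zani \cite{BZ}, the drift of the characteristic polynomial is linear in $\Phi$, namely $-\frac12\Phi''+X\Phi'-N\Phi$. Each $a_d$ therefore has drift $-(N-d)a_d$, and $\Phi_m$ keeps the most slowly relaxing coefficients.

Two questions are left open. Theorem~\ref{thm:spacing} concerns most eigenvalues, and we have not proved its analogue for each prescribed index. We also do not know whether the exact traces of a Bernoulli matrix carry more information than Theorem~\ref{thm:upper} extracts.

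\appendix

\section{Proofs of Lemmas \ref{lem:Hermite} and \ref{lem:peak}}

\begin{proof}[Proof of Lemma \ref{lem:Hermite}]
(i) This is the argument of \cite{MS}. The case $n=0$ is trivial. For $n\ge1$, the function $\log|h_d|-W_n$ is subharmonic off $[-\sqrt{2n},\sqrt{2n}]$ and bounded above near infinity. On that interval it equals $\log|\psi_d|\le0$. The maximum principle gives the claim.

(ii) By symmetry let $x\ge0$. Take $d=\min(n,\lfloor x^2/2\rfloor)$. Either $d=n$, or $I_d(x)\le x^2-2d\le2$. In both cases $W_d(x)\ge W_n(x)-2$. For $d=0$ the claim follows at once, so let $d\ge1$.

The monic Hermite polynomials $\tilde h_j$ satisfy
\[
\tilde h_{j+1}=x\tilde h_j-\tfrac j2\tilde h_{j-1},\qquad h_d=\pi^{-1/4}(2^d/d!)^{1/2}\,\tilde h_d .
\]
For $0\le t\le d$ put $\gamma(t)=\frac12(x+\sqrt{x^2-2t})$. This function is positive and decreasing, and $\gamma(t)=x-t/(2\gamma(t))$. Starting from $\tilde h_1/\tilde h_0=\gamma(0)$, induction gives $\tilde h_{j+1}(x)/\tilde h_j(x)\ge\gamma(j)$ for $j<d$. Differentiating (\ref{rate}) gives $-\partial_tI_t(x)=\log\gamma(t)-\frac12\log(t/2)$. Since $I_0(x)=x^2/2$, we obtain
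\[
\log\tilde h_d(x)\ge\int_0^d\log\gamma(t)\,dt=\ell_d+W_d(x).
\]
Finally $d!\le e\sqrt d\,(d/e)^d$, so $(2^d/d!)^{1/2}e^{\ell_d}\ge cd^{-1/4}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:peak}]
We multiply a bounded peak by a fast decreasing polynomial. Let $d=\lfloor N-m-\kappa N/2\rfloor$. For large $N$ we have $\kappa N/3\le d\le N$ and $x_0^2\le2d(1-\kappa/3)$. Put $\mathcal K(x,y)=\sum_{j<d}\psi_j(x)\psi_j(y)$. The standard bounds on the Hermite Christoffel function \cite[Theorem 1.1]{LL} give
\[
\mathcal K(x,x)\le C\sqrt d\quad(x\in\R),\qquad\mathcal K(x,x)\ge c_\kappa\sqrt d\quad\big(x^2\le2d(1-\kappa/3)\big).
\]
Let $\phi(x)=\mathcal K(x,x_0)/\mathcal K(x_0,x_0)$, so that $\phi(x_0)=1$. The Cauchy--Schwarz inequality and the relation $\psi_j'=\sqrt{2j}\,\psi_{j-1}-x\psi_j$ give $|\phi|\le C$ and $|\phi'|\le C\sqrt N$ on $|x|\le2\sqrt N$.

Next, $S_j(u)=\sin((2j+1)\arcsin u)/((2j+1)u)$ is a polynomial of degree $2j$. It satisfies
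\[
S_j(0)=1,\qquad|S_j(u)|\le\min\Big(1,\frac1{(2j+1)|u|}\Big)\quad(|u|\le1).
\]
Define
\[
S(x)=\prod_{r\ge1}S_{j_r}(u),\qquad u=\frac{x-x_0}{4\sqrt N},\qquad j_r=\Big\lfloor\frac{\kappa N}{10r^2}\Big\rfloor .
\]
This is a polynomial of degree $2\sum_rj_r\le\kappa N/2$. If $|x|\le2\sqrt N$ then $|u|\le1$, and the $r$-th factor has modulus at most $\min(1,r^2/\tau)$, where $\tau=\kappa\sqrt N|x-x_0|/40$. Counting the factors with $r^2\le\tau/e$ gives $|S(x)|\le\exp(1-\sqrt{\tau/e})$. Since $|S|\le1$ for $|u|\le1$, Bernstein's inequality gives $|S'(x)|\le C\sqrt N$ for $|u|\le1/2$.

Now take $g=\phi S$. It is $e^{-x^2/2}$ times a real polynomial of degree at most $d-1+\kappa N/2\le n$, and it has the required decay. Since $g(x_0)=1$ and $|g'|\le C\sqrt N$ near $x_0$, we have $g\ge1/2$ within $c_1N^{-1/2}$ of $x_0$ when $c_1$ is small enough.
\end{proof}

\end{document}
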